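# Limits of Corruption-Robustness in Bandit Mechanisms When Agents Learn from Their Own Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study pay-per-click auctions with $T$ rounds, up to $C$ of them corrupted, in which advertisers learn their values. Abernethy, Kumar, Lykouris and Xu obtain regret $\widetilde O(T^{2/3}+\sqrt{CT})$ by assuming that bids become accurate as time passes. We assume instead that each bid obeys the error bound of a sample average of the bidder's own data. For a fixed number of agents, in the worst case over such bidders, we show that their rate is the right one. For welfare, no mechanism that is ignorant of $C$ improves the exponent in $\sqrt{CT}$. For welfare together with the positive part of revenue regret, no truthful mechanism improves either term beyond logarithmic factors, even if it knows $C$. We attain the rate with a truthful mechanism in which earlier bids remain binding. This feature is necessary: if prices lie between zero and the current bid, every truthful mechanism with uncorrupted welfare regret $R$ suffers linear regret from $O(R)$ corruptions and one bidder who periodically averages her data.

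## 1. Introduction

A pay-per-click auction is a multi-armed bandit problem whose arms have interests of their own. In each round a platform (the *principal*) displays the ad of one of $K$ advertisers (the *agents*). An ad's worth is the product of its click-through rate and its mean income per click. The principal observes clicks, but only the agent observes incomes. Part of the learning is therefore delegated to the agents, and fraudulent traffic can corrupt the data of both sides.

Abernethy et al. (2020), henceforth AKLX, give a truthful mechanism for this setting. For fixed $K$, its welfare and revenue regret are $\widetilde O(T^{2/3}+\sqrt{CT})$, without knowledge of $C$. For agents who know their values, the welfare bound was later improved to $\widetilde O(K^{1/3}T^{2/3}+C)$ (Xu et al., 2023). One might expect a similar improvement for agents who learn.

AKLX model such agents by assuming that the bid in round $t$ is within about $W_t=\sqrt{\max\{C,T^{1/3}\}/t}$ of the truth. This assumption already contains the rate. Two agents with values $1/2\pm W_T$ may both bid $1/2$ forever, which forces regret $TW_T$ although nothing is corrupted. The assumption also hides the principal's control over the agents' data. A winning agent is exposed to almost every corrupted round, and once she starts losing, little clean data reaches her. We therefore ask:

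*If agents are only as accurate as their own samples guarantee, how robust can a mechanism be?*

**Our results.** We assume that an agent with $n$ samples and $c$ corrupted displays bids within $O(\sqrt{\log T/n}+c/n)$ of her value. The sample average has this property under every mechanism. As in AKLX, an ad is displayed in every round and the adversary does not see the principal's current random choice.

1. *Welfare.* Fix $K$, $\alpha>1/2$ and $\eta>0$. Without knowing $C$, no mechanism, truthful or not, has welfare regret $\widetilde O(T^{1-\eta}+C^\alpha T^{1-\alpha})$ (Corollary 3). In particular, additive dependence on $C$ is impossible.
2. *Revenue.* For fixed $K$, every truthful mechanism has welfare regret or revenue shortfall $\widetilde\Omega(T^{2/3}+\sqrt{CT})$, even if it knows $C$ (Theorem 4). The shortfall is the expected positive part of revenue regret.
3. *Capped prices.* Suppose that prices lie between zero and the current bid, as in the mechanism of AKLX. Then a truthful mechanism with uncorrupted welfare regret $R$ has linear regret at some $C=O(R)$ (Theorem 5).
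4. *A matching mechanism.* If earlier bids can be binding, a truthful mechanism achieves $\widetilde O(K^{1/3}T^{2/3}+\sqrt{CT})$ for both objectives, knowing neither $C$ nor the click-through rates (Theorem 9).

The first two results are worst-case over bidders with the stated accuracy, and we do not claim them for plain averaging. The third needs only one bidder who recomputes her average whenever her sample size doubles.

**Our techniques.** Corrupted samples lose their influence only when clean samples dilute them. Our welfare bound is a backward induction over time scales. It shows that beating $\sqrt{CT}$ would require every agent's sample count to keep growing like $\sqrt t$, and this growth itself costs about $\sqrt{CT}$. Our mechanism supplies exactly this growth by selling *forward contracts*, which are streams of future displays that decay like $1/\sqrt t$. Under capped prices, dilution gives cheap displays to an agent whose bid has fallen, and a strategic agent can obtain them by imitating a victim of fraud.

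**Related work.** Truthful bandit mechanisms were introduced by Babaioff et al. (2014) and Devanur & Kakade (2009), who proved $T^{2/3}$ lower bounds for deterministic mechanisms. We use their combination of bid-independent exploration and weighted second-price auctions. With known values and one-time bids, randomization permits square-root welfare regret (Babaioff et al., 2015), even for adversarial clicks (Hu & Simchi-Levi, 2026).

Nazerzadeh et al. (2008) and Kandasamy et al. (2023) study unknown values without corruption. The latter prove an $\Omega(T^{2/3})$ bound on the maximum of the welfare, agent and seller regrets. The idea that correct prices require sampling the runner-up appears there and in the informal Remark 1 of AKLX. The first term of our Theorem 4 is a rigorous version of that remark.

The corruption model is due to Lykouris et al. (2018). The closest earlier attack is that of Xu et al. (2021), who defeat every algorithm that uses only empirical means and counts. Theorem 5 borrows their idea of poisoning an arm and letting the algorithm starve it. Our mechanisms may use the whole history, and the starvation is instead forced by incentives. Starvation of base learners also arises in corralling (Agarwal et al., 2017), although a master that sees rewards and configures its learners can achieve additive dependence on $C$ (Wei et al., 2022). Keeping sampling rates from collapsing is an ingredient of Gupta et al. (2019).

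## 2. Model

**Pay-per-click setting.** There are $K\ge2$ agents and $T\ge 8K$ rounds. Let $L=4\ln T$. Agent $j$ has click-through rate $\rho_j$, and her incomes are i.i.d. in $[0,1]$ with mean $\mu_j$, her *value*. In round $t$ the agents submit bids $b_j^t\in[0,1]$, which may depend on the past. The principal draws an agent $a^t$ from a distribution $x^t$, displays her ad, and sets a per-click price $p^t$. On a click, the agent pays $p^t$ and privately observes an income.

We always require $0\le p^t\le\max_{s\le t}b^s_{a^t}$. A mechanism is *capped* if moreover $p^t\le b^t_{a^t}$, which is the constraint in AKLX.

**Adversarial corruptions.** In at most $C$ rounds, an adversary replaces the clicks and incomes. It sees the history, the bids and $x^t$, but not the principal's random draws in the current round.

**Performance of a mechanism.** Writing $\operatorname{smax}$ for the second-largest entry, let

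$$\mathrm{WelReg}=T\max_j\rho_j\mu_j-\sum_t\rho_{a^t}\mu_{a^t},\qquad \mathrm{RevReg}=T\operatorname{smax}_j\rho_j\mu_j-\sum_t\rho_{a^t}p^t .$$

The *welfare regret* is $\mathbb E[\mathrm{WelReg}]$. The *revenue shortfall* is $\mathbb E[\max\{\mathrm{RevReg},0\}]$, so overcharging in some runs cannot offset undercharging in others. Round-by-round high-probability analyses, such as that of AKLX, bound this quantity.

**Definition 1 (Truthfulness).** *A mechanism is* truthful *if the following holds without corruption, for all click-through rates and all fixed bid sequences of the other agents. An agent who knows her value maximizes her expected income minus payment by always bidding it. Deviations may adapt to her observations.*

We call an agent *informed* if she always bids her value.

**Agent learning.** Let $n_j^t$ be the number of clicks that agent $j$ received before round $t$. Let $c_j^t$ be the number of corrupted rounds before $t$ in which she was displayed. Her *radius* is

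$$r_j^t=\sqrt{L/n_j^t}+c_j^t/n_j^t,$$

with $r_j^t=\infty$ if $n_j^t=0$.

**Definition 2 (Sample-confidence bidding).** *For $\gamma\ge1$, agents are* $\gamma$-sample-confidence bidding *if, with probability at least $1-1/T$, we have $|b_j^t-\mu_j|\le\gamma r_j^t$ for all $j$ and $t$.*

**Lemma 1.** *Under any mechanism and adversary, with probability at least $1-1/(2T)$, every agent's average observed income is within $r_j^t$ of $\mu_j$ in every round $t$.*

The proof is in Appendix A.1. A *doubling averager* starts from an initial guess and, after clicks $1,2,4,\dots$, resets her bid to the average of all her incomes. Her bid always uses at least half of her samples, so she satisfies Definition 2 with $\gamma=2$.

An *instance* specifies click-through rates, income distributions, an adversary, and bidders satisfying Definition 2.

## 3. Lower bounds when agents learn from their own samples

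In all our hard instances, every click-through rate is $1$ and clean incomes are deterministic. The corrupted rounds are fixed in advance, and only incomes are corrupted. A run of the mechanism is thus determined by its random seed and the bids.

An agent *follows the script* $\beta^1,\dots,\beta^T$ if she bids $\beta^t$ whenever $|\beta^t-\mu_j|\le r_j^t$. If she bids $\mu_j$ otherwise, she satisfies Definition 2 with $\gamma=1$. Throughout a corrupted initial segment we have $r_j^t\ge1$, so she bids her script there.

**Remark 1.** Following a script requires no knowledge of $\mu_j$ or $C$. Appendix A.2 gives a learning rule that uses only the agent's observations, follows the script in our instances, and satisfies Definition 2 with $\gamma=6$ in every environment. Theorems 2 and 4 hold for these bidders too.

**Welfare lower bound.** The first bound makes no use of incentives or prices.

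**Theorem 2.** *Let $k\ge1$ and $q\ge2$ be integers such that $q^{2k}$ divides $T$. For every mechanism that is not given $C$, there are a level $C\in\{T/q^2,T/q^4,\dots,T/q^{2k}\}$ and an instance with $\gamma=1$ and $C$ corrupted rounds on which*

$$\mathbb E[\mathrm{WelReg}]\ \ge\ \frac{T\,(C/T)^{\frac12+\frac1{2k}}}{2(k+1)(K+1)^{k+1}} .$$

**Corollary 3.** *Fix $K\ge2$, $\alpha>1/2$ and $\eta>0$. No mechanism that is not given $C$ has welfare regret $\widetilde O(T^{1-\eta}+C^\alpha T^{1-\alpha})$ for all $T$, all $C$, and all instances with $\gamma=1$.*

*Proof sketch for Theorem 2.* Let $\tau_i=T/q^{2i}$. We show by induction that low regret forces every agent's display count to grow by a factor $q^i$ after round $\tau_i$. Suppose that some agent's count grows by less than a factor $q$ between $\tau_{i+1}$ and $\tau_i$. Then $\tau_{i+1}$ corruptions can hide, until round $\tau_i$, that she is the best agent. Her rivals collect $\tau_i/2$ displays in the meantime, and the induction hypothesis multiplies this mistake by $q^i$. Appendix B.1 proves the theorem and the corollary. □

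**Revenue lower bound.** For truthful mechanisms, we obtain a bound at each individual corruption level.

**Theorem 4.** *Let $0\le C\le T$ and $S\ge1$. Consider a truthful mechanism, not necessarily capped, which may know $C$ and the click-through rates. Suppose that its welfare regret and revenue shortfall are at most $S$ on every instance with $\gamma=1$ and at most $C$ corrupted rounds. Then*

$$S=\Omega\left(\Big(\frac{KT^2}{\log T}\Big)^{1/3}+\sqrt{\frac{CT}{K^3\log T}}\right).$$

*Proof sketch.* Take $K$ constant. Some agent absorbs $\Omega(C)$ corrupted samples at the start, and we make her the runner-up. The welfare guarantee limits her to $O(S)$ samples, so her bid can remain $\Omega(C/S)$ below her value. Truthfulness for the winner prevents the principal from charging a compensating premium. Hence $S=\widetilde\Omega(TC/S)$. The full proof is in Appendix B.2. □

**Impossibility under capped prices.** Under the payment constraint of AKLX, a truthful mechanism cannot degrade gracefully at all.

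**Theorem 5.** *Let $1\le R\le T/32000$. Consider a truthful capped mechanism whose welfare regret is at most $R$ on all uncorrupted instances with informed agents. There is an instance with at most $4000R$ corrupted rounds, one doubling averager and $K-1$ informed agents, on which its welfare regret is at least $T/200$.*

*Proof sketch.* The best agent wins for $2N=\Theta(R)$ rounds, many of them corrupted, and then lowers her bid. She needs $2N$ more displays before she revises it. If the mechanism supplied them, at prices below her new bid, an agent with a losing value would profit from copying her. The full proof is in Appendix B.3. □

The mechanism of AKLX meets the hypothesis with $R=\widetilde O(KT^{2/3})$, by their Lemma 1 and Theorem 3. This does not contradict their guarantees, because the averager under attack violates their time-based assumption.

## 4. Truthful corruption-robust mechanism when bids are binding

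**Description of our mechanism.** In each round $2^m$ we sell a contract for a share of all remaining displays, at a per-click price fixed at the sale. The share first rises gradually, so that the holder is never heavily exposed while she has few samples. It then decays like $1/\sqrt t$, so that the corruptions she absorbed are diluted even if her bid collapses.

Let $\epsilon=(K/T)^{1/3}\le1/2$ and $\lambda=\log_2T$. Define $f_0(t)=t^{-1/2}$ and, for $m\ge1$,

$$f_m(t)=\min\left\{(t/2^{m+1})^{\lambda},\ (t/2^{m+1})^{-1/2}\right\}.$$

Let $Z(t)=\sum_{m:\,2^m\le t}f_m(t)$.

> **Algorithm 1 (Forward-contract mechanism).** In each round $t$:
>
> 1. Receive the bids. Set $w_j^t=\min\{1,Ky_j^t/(\epsilon t)\}$, where $y_j^t$ counts agent $j$'s clicks in earlier exploration rounds.
> 2. If $t=2^m$, award contract $m$ to $h_m=\arg\max_jw_j^tb_j^t$, breaking ties by index. Its price is $p_m=\operatorname{smax}_j(w_j^tb_j^t)/w^t_{h_m}$, with $0/0=0$.
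> 3. With probability $\epsilon$, *explore*: display a uniformly random ad at price $0$.
> 4. Otherwise, draw a contract $m$ with $2^m\le t$ with probability $f_m(t)/Z(t)$, and display $h_m$ at price $p_m$.

The price $p_m$ is at most the bid that won contract $m$.

**Lemma 6.** *Algorithm 1 is truthful.*

*Proof.* Bids affect neither the weights nor the rounds assigned to each contract. Given the other agents' bids, contract $m$ is offered to agent $j$ at a per-click threshold price that she cannot influence. Her expected gain from holding it is a nonnegative multiple of $\mu_j$ minus that price. Bidding $\mu_j$ is therefore optimal for every contract simultaneously. □

**Welfare and revenue guarantee.** Let $P_j^t=\sum_{s<t}x_j^s$. The key property is that no round carries much weight in an agent's data, whatever the bids are.

**Lemma 7.** *In every run of Algorithm 1, for all $j$ and $u<t$,*

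$$x_j^u\le 24(\lambda+1)(P_j^t+1)/\sqrt{ut}.$$

Summing over the corrupted rounds gives a time-based accuracy bound, of the kind that AKLX assume.

**Lemma 8.** *Let $H=C+K/\epsilon$, and let agents be $\gamma$-sample-confidence bidding. There is an absolute constant $A$ such that, with probability at least $1-2/T$, for all $j$ and $t$,*

$$|w_j^t-\rho_j|+\rho_j|b_j^t-\mu_j|\ \le\ e_t:=A\gamma L\sqrt{H/t}.$$

**Theorem 9.** *If agents are $\gamma$-sample-confidence bidding and at most $C$ rounds are corrupted, then the welfare regret and revenue shortfall of Algorithm 1 are both*

$$O\left(\gamma\log^2T\,\big(K^{1/3}T^{2/3}+\sqrt{CT}\big)\right).$$

*The same bound holds for the capped, non-truthful variant that charges $\min\{p_m,b^t_{h_m}\}$.*

*Proof sketch.* Contract $m$ serves $O(\sqrt{2^mT})$ rounds and loses $\widetilde O(\gamma\sqrt{H/2^m})$ in each. Appendix C proves Lemmas 7 and 8 and the theorem. □

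Thus the rate is compatible with truthfulness and with capped prices separately. Theorem 5 shows that it is incompatible with the two together.

**Remark 2.** Our hard instances become easy if the principal both knows $C$ and ignores incentives. With $\bar r_j=\gamma(\sqrt{L/n_j^t}+C/n_j^t)$, display the agent maximizing $b_j^t+\bar r_j$ and charge her bid. Her bid and value are both at least $\max_i\mu_i-2\bar r_j$. Summing over rounds bounds both objectives by $\widetilde O(\gamma(\sqrt{KT}+KC))$.

We do not determine the optimal dependence on $K$ in the corruption term. We also do not claim Theorem 4 for the signed expectation $\mathbb E[\mathrm{RevReg}]$, or Theorems 2 and 4 for a principal who may leave the slot empty.

# Supplementary Material

## A. Omitted proofs on agent learning

### A.1. Proof of Lemma 1

The incomes that agent $j$ would have observed on her displays, had the outcomes not been replaced, form an i.i.d. sequence. Apply Hoeffding's inequality and a union bound. With probability at least $1-2KTe^{-L}\ge1-1/(2T)$, for all $j$ and $n'\le T$, the first $n'$ of these incomes have centered sum at most $\sqrt{n'L/2}$ in absolute value.

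Fix $t$ and write $n=n_j^t$ and $c=c_j^t$. If $c\ge n$, the claim is trivial. Otherwise the number of clean clicks on her displays is $n'\le n+c\le2n$. Each display contributes a number in $[-\mu_j,1-\mu_j]$ to the centered sum, so corruption changes that sum by at most $c$. The observed centered sum is thus at most $\sqrt{nL}+c$ in absolute value. Divide by $n$. □

### A.2. Proof of Remark 1

The agent flags an income as forged if it arrives in round $t$ and equals $t/(4T)$. Let $\hat c$ count her flags and let $\bar v$ be her average income. She bids $\beta^t$ if $n=0$ or $|\beta^t-\bar v|\le\sqrt{L/n}+2\hat c/n$. Otherwise she bids $\bar v$.

In any environment, the events that the clean income of round $t$ equals $t/(4T)$ are independent, and their probabilities sum to at most $1$. By Lemma 11(a), with probability at least $1-Ke^{-L}$, every agent always has $\hat c\le c+2L$. Together with Lemma 1, this bounds her error by $2\sqrt{L/n}+3c/n+4L/n$. This is at most $6r_j^t$ if $n\ge L$, and if $n<L$ then $r_j^t>1$. Hence Definition 2 holds with $\gamma=6$.

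In the instances of Theorems 2 and 4, all values are at least $1/2$, and the proofs allow arbitrary corrupted incomes. Set them to $t/(4T)$. Then $\hat c=c$ and $|\bar v-\mu_j|\le c/n$, so she bids $\beta^t$ whenever $|\beta^t-\mu_j|\le r_j^t$. Those proofs use no other property of the bidders. □

## B. Omitted proofs from Section 3

### B.1. Proofs of Theorem 2 and Corollary 3

Let $\tau_i=T/q^{2i}$ for $0\le i\le k$, and let $d=1/((k+1)q)$.

**Plans.** A *plan* is a vector $\sigma\in\{0,1,\dots,K\}^{\{0,\dots,k\}}$. It defines scripts as follows. Every script starts at $1/2$. If $\sigma_i\ne0$, then after round $\tau_i$ the script of agent $\sigma_i$ rises to $1/2+(k+1-i)d$. Later raises have smaller indices and reach higher levels. All levels lie in $[1/2,1/2+1/q]$.

For a nonzero plan, let $i=i(\sigma)$ be the least index with $\sigma_i\ne0$. In the instance $I_\sigma$:

- agents follow their scripts;
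- each agent's value is her final level, counting a raise after round $\tau_0=T$;
- the first $C_\sigma=\tau_{\min\{i+1,k\}}$ rounds are corrupted.

Agent $\sigma_i$ is then the best agent, by a margin of at least $d$.

Fix the mechanism's seed. Let $N_j^\sigma(t)$ count the displays of agent $j$ in the first $t$ rounds when the mechanism is fed the scripts of $\sigma$.

**When the scripts are played.** Let $i=i(\sigma)$ and $j=\sigma_i$. We claim that all bids in $I_\sigma$ equal the scripts if

$$i=k,\qquad\text{or}\qquad i<k\ \text{ and }\ N_j^\sigma(\tau_i)<qN_j^\sigma(\tau_{i+1}).\tag{1}$$

Every radius is at least $1$ during the corrupted rounds. Afterwards, each agent other than $j$ has script equal to her value, and so does $j$ after round $\tau_i$. This leaves agent $j$ in the rounds $\tau_{i+1}<t\le\tau_i$, when $i<k$. If the scripts were played before such a round $t$, then

$$r_j^t\ge N_j^\sigma(\tau_{i+1})/N_j^\sigma(\tau_i)>1/q,$$

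so she plays her script in round $t$ as well. The claim follows by induction on $t$.

**Forced growth.** Suppose, for contradiction, that for this seed every nonzero plan satisfies

$$\mathrm{WelReg}(I_\sigma)<\tfrac12\,d\,q^{i}\tau_{i},\qquad i=i(\sigma).\tag{2}$$

We prove the following statement for $i=0,\dots,k$.

> $(G_i)$ For every plan $\sigma$ with $\sigma_0=\dots=\sigma_{i-1}=0$ and every agent $j$, we have $N_j^\sigma(T)\ge q^iN_j^\sigma(\tau_i)$.

Statement $(G_0)$ is trivial. Assume $(G_i)$ for some $i<k$. Take a plan with $\sigma_0=\dots=\sigma_i=0$ and an agent $j$. If $N_j^\sigma(\tau_i)\ge qN_j^\sigma(\tau_{i+1})$, then $(G_i)$ gives the inequality required by $(G_{i+1})$.

Otherwise, let $\sigma'$ be $\sigma$ with entry $i$ changed to $j$. The two scripted runs agree through round $\tau_i$. Hence $\sigma'$ satisfies (1), and its scripts are played in $I_{\sigma'}$. Also,

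$$N_j^{\sigma'}(\tau_i)<q\tau_{i+1}\le\tau_i/2.$$

The other agents therefore have at least $\tau_i/2$ displays in total by round $\tau_i$. By $(G_i)$ applied to $\sigma'$, they finish with at least $q^i\tau_i/2$. Each of these displays costs at least $d$, contradicting (2). This proves $(G_{i+1})$.

Now feed the mechanism the zero plan, and choose an agent $j$ with at most $\tau_k/2$ displays by round $\tau_k$. Let $\sigma_k=j$ and let all other entries be zero. This plan satisfies (1). By $(G_k)$, the other agents finish with at least $q^k\tau_k/2$ displays, again contradicting (2).

**Averaging over seeds.** For every seed, some nonzero plan thus has

$$\mathrm{WelReg}(I_\sigma)\ \ge\ \frac{Tq^{-i(\sigma)-1}}{2(k+1)}\ \ge\ \frac{T(C_\sigma/T)^{\frac12+\frac1{2k}}}{2(k+1)}.$$

For the second inequality, note that $q^{-i-1}=(C_\sigma/T)^{1/2}$ if $i<k$, and that equality holds if $i=k$. There are fewer than $(K+1)^{k+1}$ nonzero plans, so one of them satisfies this bound with probability at least $(K+1)^{-(k+1)}$. Since $\mathrm{WelReg}\ge0$, Theorem 2 follows. □

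*Proof of Corollary 3.* Choose $k$ with $\theta:=\frac12+\frac1{2k}<\alpha$, and an integer $m\ge2k$ with $m\eta>k+1$. Let $T=q^m$ and $q\to\infty$. Theorem 2 gives regret $\Omega(T(C/T)^\theta)$ for some $C$ with $q^{-2k}\le C/T\le q^{-2}$. The quantity $T(C/T)^\theta$ exceeds $T^{1-\eta}$ by a factor of at least $q^{m\eta-k-1}$. It exceeds $C^\alpha T^{1-\alpha}$ by a factor of at least $q^{2(\alpha-\theta)}$. Both factors are positive powers of $T$. □

### B.2. Proof of Theorem 4

We may assume $S\le T$. Fix an agent $\ell$ and an integer $0\le B\le C$. In the *reference run*, agent $\ell$ always bids $1$, while every other agent bids $1$ for $B$ rounds and $1/2$ afterwards. Let $M_j$ and $N_j$ count the displays of $j$ in the first $B$ rounds and in all rounds, respectively.

**Lemma 10.** *Under the hypotheses of Theorem 4, $\mathbb E\sum_{j\ne\ell}N_j\le2S$. Moreover, let $j\neq\ell$ and $\delta\in(0,1/2]$, and let $E$ be the event that $N_j=0$ or $\sqrt{L/N_j}+M_j/N_j\ge\delta$. Then*

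$$\delta T\Pr[E]\le3S\ln(eT/S).$$

*Proof.* For $z\in[1/2,1]$, define the instance $J_z$ as follows. The first $B$ rounds are corrupted. Agent $\ell$ has value $z$ and always bids it. The others have value $1/2$ and follow their reference bids as scripts. They always play these scripts, which are exact after round $B$. In particular, $J_1$ produces the reference run.

Let $X(z)$ be the expected number of displays of $\ell$ in $J_z$. The welfare guarantee gives

$$(z-\tfrac12)(T-X(z))\le S.\tag{3}$$

Taking $z=1$ proves the first claim.

Let $U(z)$ be $zX(z)$ minus the expected payment of $\ell$. The principal's observations are those of an uncorrupted auction with the same fixed bid sequences. Truthfulness therefore gives $U(z')\ge U(z)+(z'-z)X(z)$ for all $z,z'$. As in Myerson (1981), it follows that $X$ is nondecreasing and $U(1)=U(1/2)+\int_{1/2}^1X(z)\,dz$. Also $U(1/2)\ge0$, because an agent who always bids $1/2$ never pays more than $1/2$.

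Let $Y$ be the revenue of the reference run. In expectation, agent $\ell$ pays $X(1)-U(1)$ and the others pay at most $T-X(1)$. By (3),

$$\mathbb EY\le T-U(1)\le\frac T2+\int_0^{1/2}\min\{T,S/y\}\,dy\le\frac T2+S\ln(eT/S).\tag{4}$$

Now let $J'$ be $J_1$ with the value of $j$ raised to $1/2+\delta$ and her script unchanged. In the reference run, every round $t>B$ has $c_j^t=M_j$ and $n_j^t\le N_j$. On $E$, her radius in these rounds is at least $\delta$. By induction on $t$, the instance $J'$ also produces the reference run for every seed in $E$.

The shortfall guarantees for $J'$ and $J_1$ now give

$$\mathbb E\big[\big((\tfrac12+\delta)T-Y\big)\mathbf 1_E\big]\le S,\qquad \mathbb E\big[\big(\tfrac T2-Y\big)\mathbf 1_{E^c}\big]\le S.$$

Adding them and using (4) yields $\delta T\Pr[E]\le2S+S\ln(eT/S)$. □

**The first term.** Take $B=0$. Some $j\ne\ell$ has $\mathbb EN_j\le4S/K$, so $N_j\le8S/K$ with probability at least $1/2$. Apply Lemma 10 with $\delta=\min\{1/2,\sqrt{KL/(8S)}\}$. If $\delta=1/2$, then $T/4\le3S\ln(eT/S)$, which forces $S=\Omega(T)$. Otherwise

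$$S^{3/2}\ge \frac{T\sqrt{KL/8}}{6\ln(eT)}.$$

In both cases $S=\Omega((KT^2/\log T)^{1/3})$.

**The second term.** Take $B=C\ge1$. The first $C$ rounds do not depend on the choice of $\ell$, and $\sum_jM_j=C$. Hence some $j$ has $\Pr[M_j\ge C/K]\ge1/K$. Choose $\ell\ne j$. Markov's inequality gives $\Pr[N_j>4KS]\le1/(2K)$. So with probability at least $1/(2K)$,

$$1\ge M_j/N_j\ge C/(4K^2S).$$

In particular, $\delta=C/(8K^2S)$ is at most $1/2$. Lemma 10 gives $CT/(16K^3S)\le3S\ln(eT)$, which is the second term. □

### B.3. Proof of Theorem 5

Let $N$ be the power of two in $[2000R,4000R)$, so that $N\le T/8$. Agent 2 is informed with value $0.5$, and any further agents are informed with value $0$. We compare three runs with the same seed.

**The clean run.** Agent 1 is informed with value $0.52$. Each round that she misses costs at least $0.02$, so she misses at most $50R$ rounds in expectation. Let $G$ be the event that she misses at most $N/4$ rounds. Then $\Pr[G]\ge1-200R/N\ge0.9$.

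**The attacked run.** Agent 1 is a doubling averager whose value and initial guess are $0.52$. The adversary sets her income to $0$ in the $N$ rounds $5N/4<t\le9N/4$.

On $G$, her first $N$ displays in the clean run occur by round $5N/4$. Her updates through display $N$ therefore leave her bid at $0.52$, and the two runs agree through her display number $2N$. Her displays numbered $5N/4+1,\dots,2N$ all fall in corrupted rounds. Her next bid is thus some $b^*\le\frac58\cdot0.52=0.325$, and she keeps it until display number $4N$.

**The imitation run.** There is no corruption, and agent 1 has value $0.48$. She bids $0.52$ until she has $2N$ displays. From the times of these displays, she computes the average $b^*$ that the attacked agent would have obtained. She then bids $\min\{b^*,0.325\}$ forever. Let $M$ count her displays after the first $2N$.

Because prices are capped, her utility is at least $-0.04\cdot2N+0.155M$. If she bid truthfully, each of her displays would cost $0.02$ in welfare. Her expected utility would then be at most $0.48\cdot50R=24R$. Truthfulness gives

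$$\mathbb EM\le\frac{0.08N+24R}{0.155}<0.6N,$$

so $\Pr[M\ge2N]\le0.3$.

The event $G\cap\{M<2N\}$ has probability at least $0.6$. On it, the attacked run and the imitation run coincide throughout. The best agent of the attacked run then receives fewer than $4N\le T/2$ displays. Its welfare regret is therefore at least $0.6\cdot0.02\cdot T/2\ge T/200$. □

## C. Omitted proofs from Section 4

We first check that

$$1/2\le Z(t)\le5.\tag{5}$$

Let $2^M\le t<2^{M+1}$. If $t\le3$ then $f_0(t)\ge1/2$, and otherwise $f_{M-1}(t)\ge2^{-1/2}$. For the upper bound, $f_M(t)\le1$ and $f_{M-1-i}(t)\le2^{-i/2}$ for $0\le i<M$.

### C.1. Proof of Lemma 7

Let $\mathcal M$ be the set of contracts that $j$ has won by round $t$, and put

$$g(s)=\epsilon/K+\sum_{m\in\mathcal M}f_m(s).$$

The function $g(s)s^{-\lambda}$ is nonincreasing and $g(s)\sqrt s$ is nondecreasing, because this holds for each summand. Therefore

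$$\sum_{s\le t}g(s)\ \ge\ g(u)\Big(\sum_{s\le u}(s/u)^\lambda+(t-u)\sqrt{u/t}\Big)\ \ge\ \frac{g(u)\sqrt{ut}}{\lambda+1},$$

where we used $\sum_{s\le u}(s/u)^\lambda\ge u/(\lambda+1)$.

By (5) and $\epsilon\le1/2$, every $s\le t$ satisfies

$$x_j^s\le2g(s),\qquad g(s)\le10x_j^s+\sum_{m\in\mathcal M:\,2^m>s}f_m(s).$$

Each term of the last sum is at most $2^{-\lambda}=1/T$. Summed over $s$ and $m$, these terms total at most $\sum_{2^m\le T}2^m/T\le2$. Hence $\sum_{s\le t}g(s)\le12(P_j^t+1)$. Combining the three inequalities proves the lemma. □

### C.2. Proof of Lemma 8

The left-hand side is at most $2$, so we may assume $t>2H$. Write $P=P_j^t$, $n=n_j^t$ and $c=c_j^t$. Exploration alone gives $P\ge(t-1)\epsilon/K\ge t/(2H)\ge1$.

We use Lemma 11 four times for each pair $(j,t)$. Together with Definition 2, the total failure probability is at most $5KTe^{-L}+1/T\le2/T$.

**Weights.** The number of clean exploration clicks of $j$ is binomial with parameters $t-1$ and $\epsilon\rho_j/K$. It is within $\sqrt{2L\epsilon t/K}+L$ of its mean. The adversary acts before the principal's draw, so at most $2\epsilon C/K+L$ exploration displays of $j$ are corrupted. Thus

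$$|w_j^t-\rho_j|\le\frac1t+\sqrt{\frac{2LH}t}+\frac{2LH}t+\frac{2C}t=O\big(L\sqrt{H/t}\big).$$

**Bids.** Any $C$ distinct rounds $u$ satisfy $\sum_u u^{-1/2}\le2\sqrt C$. Lemmas 11(a) and 7 give

$$c\le L+2\sum_{u<t\text{ corrupted}}x_j^u\le L+192(\lambda+1)P\sqrt{C/t}.$$

Hence $(c+L)/P=O(L\sqrt{H/t})$. Applying Lemma 11(a) to the clean clicks on her displays gives $n\ge\rho_jP/2-L-c$.

If $\rho_jP\le4(c+L)$, then $\rho_j|b_j^t-\mu_j|\le\rho_j\le4(c+L)/P$. Otherwise $n\ge\rho_jP/4$, and

$$\rho_j|b_j^t-\mu_j|\le\gamma\big(2\sqrt{L/P}+4c/P\big).$$

Both bounds are $O(\gamma L\sqrt{H/t})$. □

### C.3. Proof of Theorem 9

The failure of Lemma 8 contributes at most $2$ to either objective. Assume its event holds. Fix a contract $m$, and write $h=h_m$ and $\xi_m=e_{2^m}$. At the sale, every score $w_jb_j$ is within $\xi_m$ of $\rho_j\mu_j$. Since $p_m\le1$ and $w_hp_m=\operatorname{smax}_jw_jb_j$, we get

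$$\rho_h\mu_h\ge\max_j\rho_j\mu_j-2\xi_m,\qquad \rho_hp_m\ge w_hp_m-\xi_m\ge\operatorname{smax}_j\rho_j\mu_j-2\xi_m.$$

For the capped variant, every $t\ge2^m$ also satisfies

$$\rho_hb_h^t\ge\rho_h\mu_h-e_t\ge\max_j\rho_j\mu_j-3\xi_m.$$

Let $D$ count the exploration rounds and $D_m$ the rounds served by contract $m$. In both variants, $\mathrm{WelReg}$ and $\mathrm{RevReg}$ are at most the nonnegative quantity $D+3\sum_m\xi_mD_m$.

We have $\mathbb ED=\epsilon T$. By (5),

$$\mathbb ED_m\le\sum_{t\le T}2\sqrt{2^{m+1}/t}\le4\sqrt{2^{m+1}T}.$$

Each of the at most $\lambda+1$ contracts therefore contributes $O(\gamma L\sqrt{HT})$. Finally, $\epsilon T=K^{1/3}T^{2/3}$ and $\sqrt{HT}\le\sqrt{CT}+K^{1/3}T^{2/3}$. □

## D. Auxiliary lemmas

**Lemma 11.** *(a) Let $X$ be a sum of finitely many adapted indicators, and let $\Pi$ be the sum of their conditional means. Each of the inequalities $X\le2\Pi+L$ and $X\ge\Pi/2-L$ fails with probability at most $e^{-L}$.*

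*(b) If $X$ is binomial, then $|X-\mathbb EX|\le\sqrt{2L\,\mathbb EX}+L$ with probability at least $1-2e^{-L}$.*

*Proof.* For (a), the partial sums make $\exp(X-(e-1)\Pi)$ and $\exp((1-e^{-1})\Pi-X)$ supermartingales that start at $1$. Apply Markov's inequality to each. Part (b) is Bernstein's inequality. □
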